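# Speed limits for LQG online learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Linear Quadratic Gaussian (LQG) formulation of online learning due to Gnecco, Bemporad, Gori, and Sanguineti, a penalty on the updates makes the estimates smoother than those of the Kalman filter. The limit of such smoothing is determined here for the linear-Gaussian model in fixed dimension, with noise variance $\sigma^2$ and bounded i.i.d. inputs of nonsingular covariance $Q$. The penalty leaves the mean-square update at time $k$ of order $k^{-2}$. The least order compatible with consistency is $k^{-3}$, and its exact trade-off with accuracy is found. The main result is pathwise. Let $\psi_k\uparrow\infty$, with $\psi_{2k}-\psi_k$ bounded. A learner can converge to the parameter with updates eventually bounded by $\sigma\psi_k/(2\sqrt{\lambda_{\min}(Q)}\,k^{3/2})$ if and only if
$$\sum_k k^{-1}\psi_k^{2m-1}e^{-\psi_k^2/2}<\infty ,$$
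where $m$ is the multiplicity of $\lambda_{\min}(Q)$. The exponent $2m-1$ replaces the exponent $m$ of Kolmogorov's classical test. A law of the iterated logarithm for the updates follows, with its optimal constant.

## 1. Introduction

An online estimate that drives a controller should converge to the right value and change little between consecutive examples. These requirements conflict, because the estimate must keep enough mobility to absorb whatever future examples reveal. This work measures how much mobility is needed.

### 1.1 Smoothness of online estimates

Gnecco et al. [8] cast online regression as an optimal control problem in which each update $u_k$ costs $\gamma|u_k|^2$. Its solution, the On-Line Learning (OLL) estimate, is a smoothed Kalman-Filter (KF) estimate. Their Proposition 8 shows that its expected sum of squared updates is at most that of the filter. Their Section 8, item *i)*, proposes hard constraints $|u_k|\le B_k$ as an extension. This leaves open how small the updates can be, and which constraints still allow learning.

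Our contributions are:

- a lower bound on the mean-square updates of every consistent learner, attained at each level of accuracy;
- an integral test deciding which regular bounds $B_k$ can eventually be respected;
- an example showing that this test is stricter than the one obtained from the estimation error.

### 1.2 Relationships with earlier work

Following a martingale under a quadratic movement cost is a well-studied problem; see [3] for optimal online algorithms. After a change of time, consistency becomes a random terminal constraint on an integral of the control. Such constraints are treated in [1, 5, 6, 12], under integral costs. Our mean-square result is an elementary counterpart of that theory, and uses linear feedback of the kind found in [1, 5].

Pursuit of Brownian motion with bounded velocity goes back to [2], and pursuit with least energy is studied in [10]. These works minimize costs and do not address the almost sure decay of the velocity.

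Small updates force a convergent estimate to be close to its limit. Time-uniform lower bounds of order $\sqrt{\log\log k/k}$ on the estimation error [4, 7] therefore point to the order of our speed limit. The finest classical statement of this kind is Kolmogorov's test for $m$-dimensional Brownian motion, whose integrand is $\psi^me^{-\psi^2/2}/t$; see [9] and the diffusion approach of [11]. Section 5 shows that an error bound does not determine the threshold for the updates. To our knowledge, no integral test for the updates was previously available.

### 1.3 Organization of the paper

Section 2 summarizes the results. Sections 3 and 4 treat mean-square and pathwise bounds, respectively. Section 5 compares the latter with the error of the Kalman filter, and Section 6 concludes. Proofs are in the Appendix.

## 2. Overview of the main results

All results concern the model of Assumption 1 below. Write $T:=\sigma^2\,\mathrm{Tr}\,Q^{-1}$.

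- *The regularization parameter changes only a constant.* For each fixed $\gamma>0$, the stationary OLL updates have mean square of order $k^{-2}$ (Proposition 1).
- *The updates obey a Cramér–Rao-type bound.* Every consistent learner has $\limsup k^3\,\mathbb E|u_k|^2\ge T$. Equality costs a factor 2 in asymptotic mean-square error (Proposition 2).
- *A single series decides whether a regular speed limit is feasible.* The lower bound covers nonlinear and randomized learners. The matching learner follows the normals of a family of ellipsoids (Proposition 3).
- *A reachable parameter need not be reached.* For isotropic inputs in dimension at least 2, some speed limits are infeasible although the KF error eventually stays below the distance that they allow the learner to travel (Proposition 4).

## 3. The mean-square case

### 3.1 Problem formulation

**Assumption 1 (Data generation model)** *For $k\ge0$, let $y_k=w'x_k+\varepsilon_k$, where $w\sim N(0,\Sigma_w)$ in $\mathbb R^d$ with $\Sigma_w\succ0$, and $\varepsilon_k\sim N(0,\sigma^2)$ with $\sigma>0$. The inputs are identically distributed and bounded, with $Q:=\mathbb E\,x_kx_k'\succ0$. The variables $w,x_0,\varepsilon_0,x_1,\varepsilon_1,\dots$ are independent.*

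This is the infinite-horizon model of [8], with a nondegenerate prior. It is assumed throughout.

**Definition 1 (Learner)** *Let $I_k$ be the $\sigma$-field generated by the examples up to time $k$ and, possibly, an independent random seed. A learner is a sequence $\hat w_0=0$, $\hat w_{k+1}=\hat w_k+u_k$, with $u_k$ measurable with respect to $I_k$. It is consistent if $\hat w_k\to w$ in probability.*

Norms are Euclidean. The KF estimate is $\hat w_k^\dagger:=\mathbb E[w|I_k]$, with conditional covariance $\Sigma_k$. Its increments are $\Delta_k:=\hat w^\dagger_k-\hat w^\dagger_{k-1}$, where $\hat w^\dagger_{-1}:=0$. Set
$$W:=\sigma^2Q^{-1},\qquad T:=\mathrm{Tr}\,W,\qquad v:=\lambda_{\max}(W)=\sigma^2/\lambda_{\min}(Q),$$
and let $m$ be the multiplicity of the eigenvalue $v$.

### 3.2 Effect of the regularization parameter

The stationary OLL update is $u_k^\circ=-L(\hat w_k^\dagger-\hat w_k^\circ)$. The matrix $-L$ shares the eigenvectors of $Q$. Its eigenvalues $\ell_i\in(0,1)$ are related to the eigenvalues $q_i$ of $Q$ by $q_i=\gamma\ell_i^2/(1-\ell_i)$ [8, Proposition 4 and Remark 10].

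**Proposition 1 (Size of the KF and OLL updates)** *For every $\gamma>0$,*
$$k^2\,\mathbb E|\Delta_k|^2\to T,\qquad k^2\,\mathbb E|u_k^\circ|^2\to\sum_{i=1}^d\frac{\sigma^2}{\sqrt{q_i(q_i+4\gamma)}} .$$

**Remark 1** Formula (60) of [8] suggests that $\mathbb E|u^\circ_k|^2\le\mathbb E|\Delta_k|^2$ at every stage. Proposition 1 confirms this for large $k$ in the stationary case, but the inequality is false in general. Take $d=1$, equiprobable inputs $\pm1$, $\Sigma_w=\gamma=1$, $\sigma^2=1/10$, and horizon 2. The gains in [8, (14)] are $L_0=-3/5$ and $L_1=-1/2$, so $u_1^\circ=\Delta_0/5+\Delta_1/2$. Since $\mathbb E\Delta_0^2=10/11$ and $\mathbb E\Delta_1^2=10/231$, one gets $\mathbb E|u_1^\circ|^2>\mathbb E\Delta_1^2$.

### 3.3 The smallest possible updates

For a learner, define
$$\mu:=\limsup_k\frac{k^3\,\mathbb E|u_k|^2}{T},\qquad \rho:=\limsup_k\frac{k\,\mathbb E|\hat w_k-w|^2}{T}.$$
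The Kalman filter has $\rho=1$.

**Proposition 2 (Trade-off between smoothness and accuracy)**

*(i) If a consistent learner has $\mu<\infty$, then $1<\rho<\infty$ and*
$$\mu\ \ge\ \frac{\rho^2}{4(\rho-1)}\ \ge\ 1. \tag{1}$$

*(ii) For $b>1/2$, the learner $u_k=\frac{b}{k+1}(\hat w^\dagger_k-\hat w_k)$ has $\rho=\frac{2b}{2b-1}$ and $\mu=\frac{b^2}{2b-1}$. Hence the first inequality in (1) is attained for every $\rho>1$.*

The minimum $\mu=1$ occurs at $b=1$, which gives the running average of the KF estimates.

## 4. Pathwise speed limits

A summable bound imposed from time 0 confines the learner to a ball, and so prevents it from learning a Gaussian parameter. We therefore allow finitely many exceptions.

**Assumption 2 (Regular speed limit)** *For $k\ge1$,*
$$B_k=\frac{\sqrt v\,\psi_k}{2k^{3/2}},$$
*where $\psi_k$ is deterministic, positive, nondecreasing and unbounded, and $\sup_k(\psi_{2k}-\psi_k)<\infty$.*

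**Problem SL (Learning under a Speed Limit)** *Find a learner for which the event*
$$E:=\{\hat w_k\to w,\ \text{and}\ |u_k|\le B_k\ \text{for all sufficiently large }k\}$$
*has probability 1.*

Let $\theta(\psi):=\psi^{2m-1}e^{-\psi^2/2}$.

**Proposition 3 (Integral test for the updates)** *Under Assumptions 1 and 2, the following hold.*

*(i) If $\sum_k\theta(\psi_k)/k=\infty$, then $\Pr(E)=0$ for every learner.*

*(ii) If $\sum_k\theta(\psi_k)/k<\infty$, then a deterministic learner solves Problem SL and also converges in mean square.*

Write $\log_2$ and $\log_3$ for the twice and three times iterated logarithm. If, for large $k$,
$$\psi_k^2=2\log_2k+\kappa\log_3k, \tag{2}$$
then Problem SL is solvable exactly when $\kappa>2m+1$. The choices $\kappa=0$ and $\kappa=2m+2$ give the following.

**Corollary 1 (Law of the iterated logarithm for the updates)** *For every learner, almost surely on $\{\hat w_k\to w\}$,*
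$$\limsup_k\frac{k^{3/2}|u_k|}{\sqrt{\log\log k}}\ \ge\ \frac{\sigma}{\sqrt{2\lambda_{\min}(Q)}}.$$
*Some almost surely convergent learner attains equality.*

**Remark 2** By Fubini's theorem, the almost sure statements also hold for Lebesgue-almost every fixed $w$. The lower bounds need an exceptional set, as the learner $\hat w_k\equiv0$ shows.

We now describe the learner in Proposition 3 (ii). Choose orthonormal coordinates in which $V:=W/v=\mathrm{diag}(v_1,\dots,v_d)$, with $v_1\ge\dots\ge v_d>0$. Thus $v_i=1$ exactly for $i\le m$. Normalize the lag and the update by
$$z_k:=\sqrt{k/v}\,(\hat w_k^\dagger-\hat w_k),\qquad a_k:=2k^{3/2}u_k/\sqrt v .$$
The speed limit becomes $|a_k|\le\psi_k$.

For $\psi>2$ and $z\ne0$, let $t=t_\psi(z)$ be the unique positive root of
$$\sum_{i=1}^d\frac{z_i^2}{t\,s_i}=1,\qquad s_i:=tv_i+\psi(1-v_i), \tag{3}$$
and put $t_\psi(0)=0$. The level sets are ellipsoids, which become a sphere at $t=\psi$. Define
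$$D_\psi:=\{z:t_\psi(z)\le\psi-2\},\qquad a_\psi(z):=\psi\,\frac{\nabla t_\psi(z)}{|\nabla t_\psi(z)|},\qquad a_\psi(0):=0 .$$

Let $\bar\psi_k:=\lfloor\min(\psi_k^2,3\log_2k)\rfloor^{1/2}$, and fix a large $K$. At time $k$ the learner acts as follows:

- if $k>K$ and $z_k\in D_{\bar\psi_{k-1}}$, it uses $a_k=a_{\bar\psi_k}(z_k)$;
- otherwise it *resets*, choosing $u_k=\hat w_k^\dagger-\hat w_k$.

When $Q$ is a multiple of the identity, $t_\psi(z)=|z|$. The learner then heads for the KF estimate at a prescribed speed, and jumps to it if it falls too far behind.

**Remark 3** The learners in Propositions 2 (ii) and 3 (ii) converge in mean square, so their expected stage costs in [8, (41)] tend to 0. Hence they also solve the average-cost Problem $\mathrm{OLL}^\infty_\gamma$ of [8], for every $\gamma$.

## 5. Comparison with the error of the Kalman filter

A learner that respects the speed limit from time $k$ onward can travel at most
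$$R_k:=\sum_{j\ge k}B_j .$$
Assumption 2 gives $\psi_j\le\psi_k+C(1+\log(j/k))$ for $j\ge k$, and $\psi_k=O(\log k)$. Therefore
$$\psi_k\sqrt{v/k}\ \le\ R_k\ \le\ (\psi_k+C)\sqrt{v/k}. \tag{4}$$
One might expect Problem SL to be solvable whenever some estimate is eventually within $R_k$ of $w$. This is false.

**Proposition 4 (A reachable parameter that cannot be reached)** *Let $Q=qI$ with $d\ge2$, and let $\psi_k$ satisfy (2) with $d+2<\kappa\le2d+1$. Then almost surely $|\hat w_k^\dagger-w|\le R_k$ for all large $k$. Nevertheless, $\Pr(E)=0$ for every learner.*

Intuitively, a learner at distance almost $R_k$ from $w$ must travel almost in a straight line. It discovers the direction only gradually, and loses distance in its corrections.

## 6. Discussion

In the model considered, the smoothness guarantee of [8] can be improved by a full power of $k$ in mean square, and no further. Pathwise, Proposition 3 identifies all regular speed limits that can eventually be respected. The threshold depends on the data model only through $\sigma^2/\lambda_{\min}(Q)$ and the multiplicity $m$. The results are asymptotic in fixed dimension, and the learner of Section 4 uses $Q$ and $\sigma$. Infinite-dimensional kernel models and drifting parameters are not covered.

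## Appendix: proofs

The positive constants $c,C$ may change between occurrences and do not depend on $k$ or $\psi$. The *size* of a $C^2$ function is the maximum of the sup norms of its gradient and Hessian and the Lipschitz constant of its Hessian. Fix a smooth nondecreasing function $\zeta$, equal to 0 on $(-\infty,1]$ and to 1 on $[2,\infty)$.

We use the Robbins–Siegmund theorem [14]. If $Y_k,\alpha_k,\beta_k$ are nonnegative and adapted, and $\mathbb E[Y_{k+1}|I_k]\le Y_k+\alpha_k-\beta_k$, then almost surely on $\{\sum\alpha_k<\infty\}$ the sequence $Y_k$ has a finite limit and $\sum\beta_k<\infty$.

**Lemma 1** *Almost surely, $\hat w_k^\dagger\to w$ and*
$$k\Sigma_k=W+O(k^{-1/3}),\quad \mathbb E[\Delta_{k+1}\Delta_{k+1}'|I_k]=\frac W{k^2}+O(k^{-7/3}),\quad \mathbb E[|\Delta_{k+1}|^3|I_k]=O(k^{-3}).$$
*Moreover, $k\,\mathbb E\Sigma_k\to W$ and $k^2\,\mathbb E\Delta_k\Delta_k'\to W$.*

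**Proof.** Given $I_k$, the law of $w$ is $N(\hat w_k^\dagger,\Sigma_k)$, where $\Sigma_k^{-1}=\Sigma_w^{-1}+\sigma^{-2}\sum_{j\le k}x_jx_j'$. Given also $x_{k+1}=x$, the increment $\Delta_{k+1}$ is centered Gaussian with covariance
$$\Sigma_kxx'\Sigma_k/(\sigma^2+x'\Sigma_kx).$$
By Hoeffding's inequality, $\|\Sigma_k^{-1}/k-W^{-1}\|\le k^{-1/3}$ outside an event of probability at most $Ce^{-ck^{1/3}}$. Outside that event, for large $k$, the three estimates hold with deterministic constants, since $WQW=\sigma^2W$. The Borel–Cantelli lemma gives their almost sure form, and $\Sigma_k\preceq\Sigma_w$ gives the limits of the expectations. Finally, the martingale $\hat w_k^\dagger$ converges to $w$ in mean square, hence almost surely. ■

### Proof of Proposition 1

The first limit is in Lemma 1. The lag $\delta_k:=\hat w_k^\dagger-\hat w_k^\circ$ obeys $\delta_{k+1}=(I+L)\delta_k+\Delta_{k+1}$. Its second moment $e_k$ along the $i$-th eigenvector therefore satisfies
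$$e_{k+1}=(1-\ell_i)^2e_k+(\sigma^2/q_i+o(1))k^{-2}.$$
Hence $k^2\ell_i^2e_k\to(\sigma^2/q_i)\,\ell_i/(2-\ell_i)$. Use $\ell_i/(2-\ell_i)=\sqrt{q_i/(q_i+4\gamma)}$ and sum over $i$. ■

### Proof of Proposition 2

(i) Write $\|\cdot\|_2$ for the $L^2$ norm. Consistency and $\mu<\infty$ give
$$\|w-\hat w_k\|_2\le\sum_{j\ge k}\|u_j\|_2=O(k^{-1/2}),$$
so $\rho<\infty$. Put $\delta_k:=\hat w_k^\dagger-\hat w_k$ and $e_k:=\|\delta_k\|_2^2$. By orthogonality, $e_k=\mathbb E|w-\hat w_k|^2-\mathrm{Tr}\,\mathbb E\Sigma_k$. Thus $\limsup ke_k=(\rho-1)T$. Also,
$$e_{k+1}=\|\delta_k-u_k\|_2^2+\|\Delta_{k+1}\|_2^2\ \ge\ e_k-2\sqrt{e_k}\,\|u_k\|_2+\|\Delta_{k+1}\|_2^2 .$$
Summing from $k$ to infinity yields
$$2\sum_{j\ge k}\sqrt{e_j}\,\|u_j\|_2\ \ge\ e_k+\sum_{j>k}\|\Delta_j\|_2^2 .$$
Multiply by $k/T$ and take upper limits. The result is $2\sqrt{(\rho-1)\mu}\ge\rho$, which proves (i).

(ii) Here $e_{k+1}=(1-\frac b{k+1})^2e_k+(T+o(1))k^{-2}$. The sequence $f_k:=ke_k$ satisfies
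$$f_{k+1}=f_k-\frac{(2b-1+o(1))f_k-T+o(1)}{k}.$$
Since $2b>1$ and $\sum1/k=\infty$, it tends to $T/(2b-1)$. The values of $\rho$ and $\mu$ follow. ■

### Proof of Proposition 3

The normalized lag evolves according to
$$z_{k+1}=\sqrt{1+1/k}\,\Big(z_k-\frac{a_k}{2k}\Big)+\sqrt{(k+1)/v}\;\Delta_{k+1}. \tag{5}$$
Define the operator
$$\mathcal A_aF(z):=\mathrm{Tr}(V\nabla^2F(z))+(z-a)'\nabla F(z).$$

**Lemma 2** *For large $k$, let $F_k$ be deterministic functions of size at most $(\log k)^C$. Let $\tilde z_k,\tilde a_k$ be $I_k$-measurable, with norms at most $(\log k)^C$. Let $z_k^+$ be the right-hand side of (5) evaluated at $(\tilde z_k,\tilde a_k)$. Then*
$$\mathbb E[F_k(z_k^+)|I_k]=F_k(\tilde z_k)+\frac{\mathcal A_{\tilde a_k}F_k(\tilde z_k)}{2k}+\xi_k,\qquad\sum_k|\xi_k|<\infty\ \text{ a.s.}$$
*The same holds in $\mathbb R^m$ for the first $m$ coordinates of (5), with $V$ replaced by the identity.*

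**Proof.** Let $\tilde O$ hide powers of $\log k$ and almost surely finite random factors. By Lemma 1, the increment $z_k^+-\tilde z_k$ has conditional mean $(\tilde z_k-\tilde a_k)/(2k)+\tilde O(k^{-2})$. Its conditional second-moment matrix is $V/k+\tilde O(k^{-4/3})$, and its conditional third absolute moment is $\tilde O(k^{-3/2})$. Taylor's formula gives $\xi_k=\tilde O(k^{-4/3})$. ■

The lower bound uses a bounded function that increases in expectation under every admissible update.

**Lemma 3** *For all large $\psi$ there is $H_\psi:\mathbb R^m\to[0,C]$, of size at most $\psi^C$, such that for $|z|\le\psi-2$ and $|a|\le\psi$,*
$$\mathrm{Tr}\,\nabla^2H_\psi+(z-a)'\nabla H_\psi\ \ge\ \theta(\psi)+\psi^{-2m-1}H_\psi .$$

**Proof.** Write $\theta=\theta(\psi)$ and $G(r)=e^{-(\psi-r)^2/2}$. On $[0,\psi]$, define
$$\varphi(r):=\frac{G(r)}{r^{m-1}}\int_0^rs^{m-1}\Big(\frac{\theta}{G(s)}+\frac1\psi\Big)ds,\qquad f(r):=\int_0^r\varphi .$$
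Then $\varphi\ge0$, and
$$\varphi'+\Big(\frac{m-1}r+r-\psi\Big)\varphi=\theta+\frac G\psi .$$
Put $H_\psi(z):=f(|z|)\,\zeta(\psi-|z|)$, extended by zero. For $|z|\le\psi-2$ and $|a|\le\psi$, the left-hand side in the lemma is at least $\theta+G(|z|)/\psi$.

Since $\theta/G(s)\le\psi^{2m-1}e^{-\psi s/2}$ on $[0,\psi]$, one has
$$\varphi(r)\le C\min(\psi/r,\psi^2)^{m-1}G(r).$$
As $G$ is increasing, $f\le C\psi^{2m-1}G$. Hence $G/\psi\ge\psi^{-2m-1}f$ for large $\psi$, which gives the inequality. Splitting the integral of $\varphi$ at $\psi/2$ gives $f(\psi)\le C$.

Finally, $\nabla f(|z|)=h(|z|)z$, where
$$h(r)=G(r)\int_0^1s^{m-1}\big(\theta/G(rs)+1/\psi\big)\,ds .$$
The function $h$ and its first two derivatives are bounded by $\psi^C$ on $[0,\psi]$. This bounds the size, including at the origin. ■

**Proof of Proposition 3 (i).** In this part, set $n_k:=\lceil\psi_k^2\rceil$ and $\bar\psi_k:=\sqrt{n_k}$. Then $\sum\theta(\bar\psi_k)/k=\infty$. Let $\Pi$ be the projection onto the first $m$ coordinates.

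*Step 1: the learner cannot keep both its lag and its speed small.* Fix a large $K$. Let $k^*$ be the first $k\ge K$ at which $|\Pi z_k|>\bar\psi_k-2$ or $|a_k|>\bar\psi_k$. We claim that $k^*<\infty$ almost surely.

Put $\lambda_n:=n^{-m-1/2}$. With $n=n_k$, define
$$\alpha_k:=\min\Big\{1,\ n^{-2}\prod_{j\ge k:\,n_j=n}\Big(1+\frac{\lambda_n}{2j}\Big)\Big\},\qquad X_k:=\alpha_kH_{\bar\psi_k}(\Pi z_k)\in[0,C].$$
Suppose that $K\le k<k^*$. If $n_{k+1}=n_k=n$, then $\alpha_k\le(1+\lambda_n/(2k))\alpha_{k+1}$. Lemmas 2 and 3 give
$$\mathbb E[X_{k+1}|I_k]\ \ge\ X_k+\alpha_{k+1}\frac{\theta(\bar\psi_k)}{2k}-|\xi_k| .$$
If $n_{k+1}>n_k=n$, then $\alpha_k\le2n^{-2}$, so $\mathbb E[X_{k+1}|I_k]\ge X_k-Cn^{-2}$. This second case occurs at most once for each $n$.

Apply the Robbins–Siegmund theorem to $C-X_{\min(k,k^*)}$. Almost surely on $\{k^*=\infty\}$,
$$\sum_{k\ge K:\ n_{k+1}=n_k,\ \alpha_{k+1}=1}\frac{\theta(\bar\psi_k)}{k}<\infty. \tag{6}$$
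By the definition of $\alpha_k$, the omitted indices with $n_k=n$ satisfy $\sum1/k\le1+8\lambda_n^{-1}\log n$. Their total contribution is finite, because $\theta(\sqrt n)$ decays exponentially in $n$. Thus the deterministic series in (6) diverges, and the claim follows.

*Step 2: a large lag is incompatible with convergence.* Let $E_K$ be the event that $\hat w_k\to w$ and $|u_k|\le B_k$ for all $k\ge K$. On $E_K$, one has $|w-\hat w_k|\le R_k$ for $k\ge K$. Since $w=\lim\hat w_k^\dagger$, Lévy's zero–one law gives $\Pr(E_K|I_k)\to1$ almost surely on $E_K$.

Suppose that $|\Pi z_k|>\bar\psi_k-2$, and let $e$ be the unit vector along $\Pi z_k$. Given $I_k$, the variable $\sqrt{k/v}\,e'(w-\hat w_k)$ is Gaussian. Its mean exceeds $\psi_k-2$, and its variance is $1+o(1)$ by Lemma 1. By (4),
$$\Pr(E_K|I_k)\le\Pr(|w-\hat w_k|\le R_k\,|\,I_k)\le1-c$$
at every sufficiently large such $k$.

Hence, almost surely on $E_K$, both $|\Pi z_k|\le\bar\psi_k-2$ and $|a_k|\le\bar\psi_k$ hold for all large $k$. By Step 1, applied with every large starting time, this has probability 0. Since $E=\bigcup_KE_K$, part (i) follows. ■

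The construction needs a function satisfying the reverse inequality along the feedback $a_\psi$.

**Lemma 4** *There is $c_0>0$ such that, for all large $\psi$, there is a smooth bounded $F_\psi\ge0$ on $\mathbb R^d$ with these properties:*

*(a) its size is at most $\psi^C$;*

*(b) $\mathcal A_{a_\psi(z)}F_\psi(z)\le C\theta(\psi)$ on $D_\psi$;*

*(c) $F_\psi\ge c_0$ outside $D_\psi$, and $F_\psi(0)\le c_0/2$;*

*(d) if $\psi_1\ge\psi$, then $D_\psi\subset D_{\psi_1}$, and $F_{\psi_1}\le F_\psi+e^{-\psi_1^2/4}$ on $D_\psi$.*

**Proof.** Abbreviate $\mathcal A=\mathcal A_{a_\psi(z)}$, $\theta=\theta(\psi)$ and $t=t_\psi(z)$.

*Step 1: geometry of the ellipsoids.* Let $0<t\le\psi$. Then $t\le s_i\le\psi$, so $|z|\le\psi$. Put
$$\pi_i=\frac{z_i^2}{ts_i},\quad \tau_i=\frac{tv_i}{s_i},\quad \tau=\sum_i\pi_i\tau_i,\quad \omega=1-\tau,\quad r=\frac t\psi,\quad \Gamma=\sqrt{\tau+r\omega}.$$
The weights $\pi_i$ sum to 1. One has $\tau_i=1$ for $i\le m$, and $v_dr\le\tau_i\le\min(1,Cr)$ for $i>m$. Consequently,
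$$\tau\ge v_dr,\qquad \max(\tau,r)\le\Gamma^2\le\min\{1,(1+1/v_d)\tau\}. \tag{7}$$

For $A_i(t):=ts_i$, the derivatives in $t$ satisfy
$$\frac{A_i'}{A_i}=\frac{1+\tau_i}{t},\qquad \Big(\frac1{A_i}\Big)''=\frac{2(1+\tau_i+\tau_i^2)}{A_it^2}.$$
Differentiate (3), and use $t/s_i=\tau_i+r(1-\tau_i)$. The gradient $p:=\nabla t$ satisfies
$$p_i=\frac{2z_i}{s_i(1+\tau)},\qquad z'p=\frac{2t}{1+\tau},\qquad |p|=\frac{2\Gamma}{1+\tau},\qquad p'Vp=\frac{4\tau}{(1+\tau)^2}. \tag{8}$$
In particular, $\tau\le1-\omega^2\le p'Vp\le1$.

Put $\tau^{(2)}:=\sum\pi_i\tau_i^2\ge\tau^2$. Differentiating (3) twice in $z_i$, multiplying by $v_i$, and summing gives
$$
\begin{aligned}
(1+\tau)\,t\,\mathrm{Tr}(V\nabla^2t)&=2\sum_i\tau_i-\frac{8(\tau+\tau^{(2)})}{1+\tau}+\frac{8\tau(1+\tau+\tau^{(2)})}{(1+\tau)^2}\\
&=2\sum_i\tau_i-\frac{8\tau^{(2)}}{(1+\tau)^2}.
\end{aligned}
$$
Now $\sum\tau_i\le m+Cr$. The function $\frac2{1+\tau}\big(m-\frac{4\tau^2}{(1+\tau)^2}\big)$ is Lipschitz on $[0,1]$ and equals $m-1$ at $\tau=1$. Therefore
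$$\mathrm{Tr}(V\nabla^2t)\le\frac{m-1}{t}\,p'Vp+\frac{C\omega}{t}+\frac C\psi. \tag{9}$$

From (8) and $1-\Gamma^2=(1-r)\omega$,
$$S:=\psi|p|-z'p-(\psi-t)p'Vp=\frac{2(\psi-t)\,\omega\,(\Gamma-\tau)}{(1+\tau)^2(1+\Gamma)}\ \ge\ \frac{(\psi-t)\,\omega^2\,\Gamma}{8}. \tag{10}$$
The inequality uses $\Gamma-\tau\ge\Gamma(1-\sqrt\tau)\ge\Gamma\omega/2$.

*Step 2: definition of $F_\psi$.* For a constant $M$ chosen below, let
$$\varphi_\psi(t):=\Big(\frac t\psi\Big)^{1-m}\exp\Big(-\frac{(\psi-t)^2}2+\frac M{\psi t}-\frac{Mt}\psi\Big),$$
$$f_\psi(t):=\int_0^t\zeta(\psi s)\,\zeta(\psi-s)\,\varphi_\psi(s)\,ds .$$
We omit the subscript when $\psi$ is fixed. For $1/\psi\le t\le\psi$, within a factor $e^{\pm M}$,
$$\varphi(t)\asymp\frac\theta\psi(\psi t)^{1-m}e^{\psi t-t^2/2}. \tag{11}$$
With $\eta:=1/(\psi t^2)+1/\psi$, one has $\varphi'/\varphi=\psi-t-(m-1)/t-M\eta$. Thus, for $2/\psi\le t\le\psi-2$, (9) and (10) give
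$$\mathcal Af(t)\le\varphi(t)\Big(-S+\frac{C\omega}t+\frac C\psi-M\eta\tau\Big), \tag{12}$$
where $C$ does not depend on $M$.

A second term handles the region where $\tau$ is small. Let $\chi_0$ be smooth, concave and nondecreasing on $[0,\infty)$, equal to the identity on $[0,1/4]$, and constant on $[1/2,\infty)$. Define
$$\beta:=\sum_{i>m}\frac{z_i^2}{1-v_i},\qquad \chi(\beta):=\psi\chi_0(\beta/\psi),\qquad g:=e^{\chi(\beta)}\le e^{\min(\beta,\psi/2)}.$$
For a constant $J$ chosen below, set
$$F_\psi:=f(t)+J\theta g .$$

The identity $\omega\psi t=\sum_{i>m}(1-\tau_i)^2z_i^2/(1-v_i)$, together with $(1-\tau_i)^{-1}\le1+Cr$ for $i>m$, implies
$$\omega\psi t\le\beta\le\omega\psi t+Ct^2. \tag{13}$$
The $i$-th component of $a_\psi(z)$ is $\psi z_i/(s_i\Gamma)$, so $a_\psi(z)'\nabla\beta\ge2\beta/\Gamma$. Since $0\le\chi'\le1$ and $\chi''\le0$,
$$\mathcal Ag\le g\chi'(\beta)\,(C+C\beta-2\beta/\Gamma). \tag{14}$$
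By (7), we can fix $\tau_0\in(0,v_d/2]$ so that the last factor is at most $-1$ whenever $\tau<\tau_0$ and $\beta\ge1$. The constants are chosen in the order $\tau_0,M,J$, and then $\psi$ is taken large.

*Step 3: proof of (b).* There are three cases.

*Case $t\ge2/\psi$ and $\tau\ge\tau_0$.* If $t\ge\psi/2$, then $\omega/t\le2/\psi$. If $t\le\psi/2$, then $S\ge\sqrt{\tau_0}\,\psi\omega^2/16$, and maximizing over $\omega$ gives $C\omega/t-S\le C/(\psi t^2)$. By (12), we can therefore fix $M$ so that $\mathcal Af(t)\le-\eta\varphi$ throughout this case.

If $t\le1$, put $x=\psi t\ge2$. By (11), (13) and (14),
$$\mathcal AF_\psi\le\theta\big(CJxe^{(1-\tau_0)x}-cx^{-m-1}e^x\big)\le C\theta .$$
If $t\ge1$, then $\eta\varphi\ge c\theta\psi^{-2m}e^{\psi}$, whereas $\mathcal Ag\le C\psi e^{\psi/2}$. Hence $\mathcal AF_\psi\le0$ for large $\psi$.

*Case $t\ge2/\psi$ and $\tau<\tau_0$.* Now $r<1/2$ and $\omega>1/2$, so $\beta\ge1$ by (13). From (10), (12) and (14),
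$$\mathcal Af(t)\le\varphi(t)\Big(\frac{C_1}t-\frac{\psi\Gamma}{64}\Big),\qquad \mathcal Ag\le-g\chi'(\beta)\le0,$$
for a constant $C_1$. If $\psi t\Gamma\ge64C_1$, both terms are nonpositive.

Otherwise, (7) gives $\psi t^3\le C$ and $\tau\psi t\le C$. By (13), for large $\psi$,
$$\psi t-C\le\beta\le\psi/4 .$$
Thus $g\chi'(\beta)=e^\beta\ge ce^{\psi t}$. On the other hand, (11) gives $\varphi(t)/t\le C\theta e^{\psi t}$. A sufficiently large constant $J$ makes $\mathcal AF_\psi\le0$.

*Case $t<2/\psi$.* Here $\beta\le C$, so $\mathcal Ag\le C$, also at $z=0$. The function $f$ vanishes on $[0,1/\psi]$. On $[1/\psi,2/\psi]$, one has $0\le f'\le C\theta/\psi$ and $|f''|\le C\theta$. Use (9), $p'Vp\le1$ and $z'p\le\psi|p|$ to obtain $\mathcal Af(t)\le C\theta$. This proves (b).

*Step 4: the remaining properties.* The function $f(t)$ is constant on each of the regions $t\le1/\psi$ and $t\ge\psi-1$. Between them, (8) shows that the derivatives of $t$ up to order three are bounded by powers of $\psi$. The same holds for $f$ and $\theta g$, which proves (a).

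Outside $D_\psi$, one has $F_\psi\ge\int_{\psi-3}^{\psi-2}\varphi\ge e^{-9/2-M}=:c_0$. Also $F_\psi(0)=J\theta\to0$. This proves (c).

By (3), $t_\psi(z)$ is nonincreasing in $\psi$, so $D_\psi\subset D_{\psi_1}$. For $s\le\psi-2$ and large $\psi$,
$$\partial_\psi\log\varphi_\psi(s)\le-2+(m-1+M)/\psi<0 .$$
Hence, on $D_\psi$,
$$F_{\psi_1}-F_\psi\le\int_{1/\psi_1}^{2/\psi}\varphi_{\psi_1}(s)\,ds+J\theta(\psi_1)e^{\psi_1/2}.$$
The integral is at most $C\psi_1^{2m-2}e^{-(\psi_1-1)^2/2}$. The right-hand side is therefore at most $e^{-\psi_1^2/4}$, which proves (d). ■

**Proof of Proposition 3 (ii).** Consider the learner of Section 4, with $\bar\psi_k$ as defined there. Write $n_k=\bar\psi_k^2$ and $F_k=F_{\bar\psi_k}$. Since
$$\theta(\bar\psi_k)\le C\theta(\psi_k)+C\theta\big(\sqrt{3\log_2k}\big),$$
the series $\sum\theta(\bar\psi_k)/k$ converges.

For $k\ge K$, let $\tilde z_k=0$ at a reset and $\tilde z_k=z_k$ otherwise. In both cases $\tilde z_k\in D_{\bar\psi_k}$, and $z_{k+1}$ is given by (5) evaluated at $(\tilde z_k,a_{\bar\psi_k}(\tilde z_k))$. Let $N_k$ count the resets in $(K,k]$, and set
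$$Y_k:=F_k(\tilde z_k)+\tfrac{c_0}{2}N_k .$$
Use Lemma 4 (c) if a reset occurs at time $k+1$, and Lemma 4 (d) otherwise. This gives
$$Y_{k+1}\le F_k(z_{k+1})+\tfrac{c_0}{2}N_k+e^{-n_{k+1}/4}\,\mathbf 1\{n_{k+1}>n_k\}.$$
Lemmas 2 and 4 then yield
$$\mathbb E[Y_{k+1}|I_k]\le Y_k+\frac{C\theta(\bar\psi_k)}{k}+|\xi_k|+e^{-n_{k+1}/4}\,\mathbf 1\{n_{k+1}>n_k\}.$$
The added terms are almost surely summable. By the Robbins–Siegmund theorem, $Y_k$ has a finite limit, so there are finitely many resets. At all other times $|a_k|\le\bar\psi_k\le\psi_k$, that is, $|u_k|\le B_k$.

Finally, by construction, $|\hat w_{k+1}-\hat w_k^\dagger|\le C\sqrt{\log_2k/k}$ for every $k\ge K$. Lemma 1 gives convergence to $w$ almost surely and in mean square. ■

### Proof of Proposition 4

Here $m=d$, so $\Pr(E)=0$ by Proposition 3 (i). For the error bound we use the method of mixtures [13]. Put
$$A_k:=\sigma^{-2}\sum_{j\le k}x_jx_j',\qquad S_k:=\sigma^{-2}\sum_{j\le k}x_j\varepsilon_j .$$
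For each $\lambda\in\mathbb R^d$, the process $\exp(\lambda'S_k-\lambda'A_k\lambda/2)$ is a mean-one martingale in the filtration of the pairs $(x_j,\varepsilon_j)$. Fix $\epsilon>0$ with $d+2+2\epsilon<\kappa$. Integrate these martingales over a small ball about 0 against the integrable density
$$|\lambda|^{-d}\,\big(\log(1/|\lambda|)\big)^{-1}\big(\log_2(1/|\lambda|)\big)^{-1-\epsilon}.$$
The result $Z_k$ is a nonnegative martingale, hence is almost surely bounded.

For large $k$, let $\lambda_k:=A_k^{-1}S_k$ and $U_k:=S_k'A_k^{-1}S_k$. The ordinary law of the iterated logarithm gives $|\lambda_k|=O(\sqrt{\log_2k/k})$. Whenever $U_k\ge\log_2k$, the norm $|\lambda_k|$ has exactly this order. Restricting the integral to $|\lambda-\lambda_k|\le k^{-1/2}$ then gives
$$Z_k\ \ge\ c\,e^{U_k/2}(\log k)^{-1}(\log_2k)^{-d/2-1-\epsilon}.$$
Consequently, almost surely,
$$U_k\le2\log_2k+(d+2+2\epsilon)\log_3k+O(1).$$

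Now $\hat w_k^\dagger-w=\Sigma_k(S_k-\Sigma_w^{-1}w)=\lambda_k+O(1/k)$, and $A_k/k=v^{-1}I+O(k^{-1/3})$. Thus
$$k|\hat w_k^\dagger-w|^2/v=U_k+o(1)\le\psi_k^2$$
for all large $k$. The first inequality in (4) completes the proof. ■
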